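\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Var}{Var}

\title{A short proof of the variance bound for the pseudo inverse estimator under surrogate networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments on social platforms are often analyzed on a surrogate network, because the network that actually carries the interference is unobserved. Jiang, Deng, Wang and Wang (2024) proved that the pseudo inverse estimator built on a surrogate of maximum degree $d_{\mathcal G}$ has variance $O(d_{\mathcal G}^2/(np(1-p)))$, however dense the true network may be. Here $n$ is the number of units and $p$ is the treatment probability. Their proof estimates a fourfold sum of covariances term by term. This note makes three contributions. (1) We prove the theorem in a few lines, by bounding the change in the estimator when one treatment is switched. The only probabilistic tool is the Efron--Stein inequality for coin flips, whose short proof is included. (2) The proof gives an explicit constant and does not need the second-order smoothness that the original theorem assumes. (3) A small variation replaces the maximum degree by the root mean square degree and identifies the best leading constant.
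\end{abstract}

\section{Introduction}

An A/B test on a social platform usually targets the total treatment effect (TTE), the change in the average outcome when a feature goes from being offered to nobody to being offered to everybody. Users influence one another, so a plain comparison of treated and control users can miss part of this effect. The pseudo inverse estimator \citep{cortez2023,eichhorn2024} accounts for such interference by weighting each outcome according to the treatments in the user's neighborhood. In practice these neighborhoods come from a surrogate network, such as a log of recent interactions, which may omit many channels of influence.

\citet{jiang2024} formalized this situation. Their main theorem (Theorem 1 there) says that the order of the variance is controlled by the degree of the surrogate alone. The statement is not obvious, because all pairs of outcomes may be dependent, and counting dependent pairs then gives nothing useful. Their proof therefore measures how weak each pairwise dependence is.

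In this note we avoid pairs altogether. The estimator is a sum of products, outcome times weight, and it is a function of $n$ independent coin flips. Switching one coin moves few of the weights, and it moves the outcomes by a bounded total amount. This observation gives (1) a short, self-contained proof of the full theorem, (2) an explicit constant under weaker hypotheses, and (3) with one further use of the Cauchy--Schwarz inequality, a bound that has the right worst-case order on every surrogate network.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the results and compares the two proofs. Section 5 concludes. The complete proof of the main theorem is Appendix \ref{app:main}.

\section{Related works}

The estimator was introduced under the name SNIPE by \citet{cortez2023} and extended to other designs by \citet{eichhorn2024}. For linear outcomes on a known network of maximum degree $d$, the first of these papers gives a variance of $O(d^3/(np(1-p)))$. Without the terms for a unit's own treatment, the same statistic is the unbiased estimator of the average indirect effect studied by \citet{hu2022} and \citet{li2022}. Misspecified networks are treated in a random graph model by \citet{li2026}. The surrogate network model used here, the $O(d_{\mathcal G}^2/(np(1-p)))$ bound and its tightness on regular networks are all due to \citet{jiang2024}. Theirs is the only earlier proof of that bound that we know.

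Our tool is the classical inequality of \citet{efron1981} and \citet{steele1986}. Applying it to a function with bounded differences is a textbook method \citep[Chapter 3]{boucheron2013}, and the inequality has been used under interference before. \citet[Lemma B.8]{viviano2023} apply it to cluster experiments with bounded spillovers. \citet[Lemma 5]{lu2024} use its bounded differences form to analyze variance estimators in an additive model. \citet[Lemma D.4]{delarue2026} use that form, with the factor $p(1-p)$ that we also need, in a study of estimators that weight each outcome by the unit's own treatment. \citet{park2026} build conservative variance estimators on a generalization of the inequality. We claim no novelty for the method. The contribution is the observation that it replaces the whole covariance analysis of \citet{jiang2024}, together with the stronger statements that result.

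\section{Setup}

We use the model and notation of \citet{jiang2024}. There are $n$ units. An assignment is a vector $\vec z\in\{0,1\}^n$, with $z_i=1$ when unit $i$ is treated, and the potential outcome of unit $i$ is a fixed function $Y_i(\vec z)$. The target is $\mathrm{TTE}=\frac1n\sum_i[Y_i(\vec 1)-Y_i(\vec 0)]$.

\begin{assumption}[Bounded Outcomes]\label{ass:bounded}
There is a constant $\bar Y$ such that $|Y_i(\vec z)|\le\bar Y$ for all $i$ and $\vec z$.
\end{assumption}

\subsection{Surrogate Network}

The outcome $Y_i$ depends only on the treatments in $\mathcal N_i$, the neighborhood of $i$ in an unknown network $\mathcal A$ whose degrees are unrestricted. The analyst works with another network $\mathcal G$, given by a symmetric matrix with entries $G_{ij}\in\{0,1\}$. Put
\[
\mathcal M_i=\{j:G_{ij}=1\},\qquad d_i=|\mathcal M_i|,\qquad d_{\mathcal G}=\max_i d_i .
\]
Loops are allowed, and a loop adds one to the degree. No relation between $\mathcal A$ and $\mathcal G$ is assumed.

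\subsection{Potential Outcomes}

Let $\vec z^{\,k,a}$ be $\vec z$ with its $k$th coordinate set to $a$. For a function $F$ on $\{0,1\}^n$, define
\[
\Delta_kF(\vec z)=F(\vec z^{\,k,1})-F(\vec z^{\,k,0}).
\]
Thus $\psi_i^k=\Delta_kY_i$ is the effect on unit $i$ of treating unit $k$. The second hypothesis of \citet{jiang2024} is as follows.

\begin{assumption}[Potential Outcome Function]\label{ass:outcomes}
There are a constant $C_0$, not depending on the networks, and weights $w_{ik}\ge0$ that vanish for $k\notin\mathcal N_i$, such that:
\begin{enumerate}
\item[(a)] every row sum and every column sum of $(w_{ik})$ is at most $C_0$;
\item[(b)] $|\psi_i^k(\vec z)|\le C_0w_{ik}$ for all $i$, $k$ and $\vec z$;
\item[(c)] $|\Delta_l\psi_i^k(\vec z)|\le C_0w_{ik}w_{il}$ for all $i$, $k\ne l$ and $\vec z$.
\end{enumerate}
\end{assumption}

We never use (c). The main theorem needs only that one treatment has a bounded total effect on the population:
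\begin{equation}\label{eq:influence}
\sum_{i=1}^n|\psi_i^k(\vec z)|\le L\qquad\text{for all $k$ and $\vec z$.}
\end{equation}
Summing (b) over $i$ and applying (a) gives \eqref{eq:influence} with $L=C_0^2$.

\subsection{Design of Experiment}

The treatments $z_1,\dots,z_n$ are independent Bernoulli$(p)$ variables, and they are the only source of randomness. The probability $p\in(0,1)$ may depend on $n$. We write $q=1-p$.

\section{Estimator}

The pseudo inverse estimator on the surrogate network is
\begin{equation}\label{eq:estimator}
\hat\tau(\mathcal G)=\frac1n\sum_{i=1}^nY_i\sum_{j\in\mathcal M_i}\left(\frac{z_j}{p}-\frac{1-z_j}{1-p}\right).
\end{equation}
The expression in parentheses equals $(z_j-p)/(pq)$, so
\begin{equation}\label{eq:S}
\hat\tau(\mathcal G)=\frac{S}{npq},\qquad\text{where}\quad S=\sum_{i=1}^nY_iX_i,\quad X_i=\sum_{j\in\mathcal M_i}(z_j-p).
\end{equation}

\subsection{Variance}

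The last sentence of the following statement is Theorem 1 of \citet{jiang2024}.

\begin{theorem}[Variance Upper Bound]\label{thm:main}
Under Assumption \ref{ass:bounded} and condition \eqref{eq:influence}, for all $n$, $\mathcal G$ and $p\in(0,1)$,
\[
\Var(\hat\tau(\mathcal G))\le(\bar Y+L)^2\,\frac{d_{\mathcal G}^2}{np(1-p)}.
\]
In particular, under Assumptions \ref{ass:bounded} and \ref{ass:outcomes}, $\Var(\hat\tau(\mathcal G))=O\big(d_{\mathcal G}^2/(np(1-p))\big)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The idea is to switch one treatment and watch $S$. At most $d_{\mathcal G}$ of the weights $X_i$ move, each by one, and they multiply outcomes of size at most $\bar Y$. The outcomes move by at most $L$ in total, and they multiply weights of size at most $d_{\mathcal G}$. So $S$ moves by at most $c=(\bar Y+L)d_{\mathcal G}$, and any function of $n$ coin flips with this property has variance at most $npq\,c^2$.

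For comparison, the original proof expands the variance into the covariances $\operatorname{Cov}(Y_iD_k,Y_jD_l)$, where $D_k=(z_k-p)/(pq)$, and treats $k=l$ and $k\ne l$ in separate propositions. For $k\neq l$ it conditions on the four values of $(z_k,z_l)$, uses Assumption \ref{ass:outcomes}(c) to compare the resulting terms, and applies a covariance inequality for associated random variables \citep{newman1984}. This leaves several kinds of products of the $w_{ik}$, each of which is then summed over four or five indices. None of these steps is needed here.

\begin{remark}[Smoothness]
Dropping Assumption \ref{ass:outcomes}(c) admits responses with kinks. Let every $\mathcal N_i$ have the same even size $m$, and let $Y_i=|\frac1m\sum_{j\in\mathcal N_i}z_j-\frac12|$. For undirected $\mathcal A$, parts (a) and (b) hold with $C_0=1$ and $w_{ik}=1/m$ on $\mathcal N_i$. However, $\Delta_l\psi_i^k$ takes the value $2/m$ for all distinct $k,l\in\mathcal N_i$. For any weights satisfying (a), the two smallest $w_{ik}$ with $k\in\mathcal N_i$ have product at most $C_0^2/m^2$. So (c) fails for every such choice of weights once $m>C_0^3/2$.
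\end{remark}

\subsection{Tightness}

\citet[Theorem 2]{jiang2024} showed that constant outcomes on a regular network attain the order in Theorem \ref{thm:main}. On an irregular network the maximum degree can be far too pessimistic. The next result, which plays no part in the proof of Theorem \ref{thm:main}, covers all networks. Let
\[
m_1=\frac1n\sum_{i=1}^nd_i,\qquad m_2=\frac1n\sum_{i=1}^nd_i^2 .
\]

\begin{theorem}[Worst-Case Variance]\label{thm:sharp}
Under Assumption \ref{ass:bounded} and parts (a) and (b) of Assumption \ref{ass:outcomes},
\[
\sqrt{\Var(\hat\tau(\mathcal G))}\le\bar Y\sqrt{\frac{m_2}{np(1-p)}}+C_0^2\sqrt{\frac{m_1}{n}} .
\]
For the constant outcomes $Y_i\equiv\bar Y$, the left side equals the first term on the right.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

Fix $\bar Y>0$ and $C_0$. The theorem has two consequences.
\begin{enumerate}
\item Degrees are integers, so $m_1\le m_2$, and the worst-case variance on every surrogate network has order exactly $m_2/(npq)$. For example, if one unit has degree $\sqrt n$ and all other degrees are bounded, the variance is $O(1/(npq))$, whereas Theorem \ref{thm:main} gives only $O(1/(pq))$.
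\item Since $m_1^2\le m_2$, the second term is negligible when the average degree $m_1$ tends to infinity. The worst-case variance is then $(1+o(1))\,\bar Y^2m_2/(npq)$, so interference does not affect even its leading constant.
\end{enumerate}

\section{Conclusion}

The variance bound for the pseudo inverse estimator rests on three facts: outcomes are bounded, each treatment enters few weights, and each treatment has a bounded total effect on the outcomes. Neither the covariances between outcomes nor their second differences need to be examined.

Two limitations should be noted. Firstly, the argument uses the independence of the treatments, as does the original one. Secondly, it concerns only the variance of \eqref{eq:estimator}. The results of \citet{jiang2024} on bias and on variance estimation are separate, and we do not claim that their smoothness assumptions can be removed there.

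\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Take $S=\sum_iY_iX_i$ from \eqref{eq:S}. Since $X_i(\vec z^{\,k,1})=X_i(\vec z^{\,k,0})+G_{ik}$,
\begin{equation}\label{eq:product}
\Delta_kS(\vec z)=\sum_{i=1}^nG_{ik}\,Y_i(\vec z^{\,k,1})+\sum_{i=1}^n\psi_i^k(\vec z)\,X_i(\vec z^{\,k,0}).
\end{equation}
By symmetry $\sum_iG_{ik}=d_k\le d_{\mathcal G}$, so the first sum is at most $\bar Yd_{\mathcal G}$ in absolute value. By \eqref{eq:influence} and $|X_i|\le d_{\mathcal G}$, the second is at most $Ld_{\mathcal G}$ in absolute value. Lemma \ref{lem:es} below now gives
\[
\Var(\hat\tau(\mathcal G))=\frac{\Var(S)}{(npq)^2}\le\frac{npq\,(\bar Y+L)^2d_{\mathcal G}^2}{(npq)^2}=\frac{(\bar Y+L)^2d_{\mathcal G}^2}{npq}.
\]
Under Assumption \ref{ass:outcomes} we may take $L=C_0^2$.
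\end{proof}

\begin{lemma}[\citealp{efron1981,steele1986}]\label{lem:es}
For independent Bernoulli$(p)$ variables $z_1,\dots,z_n$ and any $F:\{0,1\}^n\to\mathbb R$,
\[
\Var(F)\le pq\sum_{k=1}^nE[(\Delta_kF)^2].
\]
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $H=pF(\vec z^{\,n,1})+qF(\vec z^{\,n,0})$, so that $F=H+(z_n-p)\Delta_nF$. Neither $H$ nor $\Delta_nF$ depends on $z_n$, hence
\[
\Var(F)=\Var(H)+pq\,E[(\Delta_nF)^2].
\]
For $k<n$ we have $\Delta_kH=E(\Delta_kF\mid z_1,\dots,z_{n-1})$, so $E[(\Delta_kH)^2]\le E[(\Delta_kF)^2]$ by Jensen's inequality. Applying the induction hypothesis to $H$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Let $X_{ik}=\sum_{j\in\mathcal M_i\setminus\{k\}}(z_j-p)$, so that $E(X_{ik}^2)\le pq\,d_i$. Substituting $X_i(\vec z^{\,k,0})=X_{ik}-pG_{ik}$ into \eqref{eq:product} gives $\Delta_kS=U_k+V_k$, where
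\[
U_k=\sum_{i=1}^nG_{ik}\big[qY_i(\vec z^{\,k,1})+pY_i(\vec z^{\,k,0})\big],\qquad V_k=\sum_{i=1}^n\psi_i^kX_{ik}.
\]
We have $|U_k|\le\bar Yd_k$, and so $\sum_kE(U_k^2)\le\bar Y^2nm_2$. By Assumption \ref{ass:outcomes}(b), the Cauchy--Schwarz inequality and the bound on column sums,
\[
V_k^2\le C_0^2\Big(\sum_iw_{ik}\Big)\Big(\sum_iw_{ik}X_{ik}^2\Big)\le C_0^3\sum_iw_{ik}X_{ik}^2 .
\]
The bound on row sums then gives $\sum_kE(V_k^2)\le C_0^3pq\sum_id_i\sum_kw_{ik}\le C_0^4pq\,nm_1$. By Lemma \ref{lem:es} and the triangle inequality in $L^2$,
\[
\sqrt{\Var(S)}\le\sqrt{pq}\,\Big(\bar Y\sqrt{nm_2}+C_0^2\sqrt{pq\,nm_1}\Big).
\]
Dividing by $npq$ proves the upper bound.

The equality is the calculation of \citet[Theorem 2]{jiang2024}, carried out without regularity. If $Y_i\equiv\bar Y$, then $S=\bar Y\sum_kd_k(z_k-p)$. Hence $\Var(S)=\bar Y^2pq\,nm_2$ and $\Var(\hat\tau(\mathcal G))=\bar Y^2m_2/(npq)$.
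\end{proof}

\end{document}
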